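\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ova}{\psi_{\mathrm{OvA}}}
\newcommand{\Yb}{\mathcal{Y}^{\bot}}

\title{Calibration of One-vs-All Learning to Defer\\ by Comparison with a Tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{learning to defer} (L2D) system either classifies an input or hands it to a human expert. \citet{verma22} proposed a one-vs-all loss for training such systems. Their main theorem says that this loss is a calibrated surrogate whenever its binary component is a strictly proper composite loss with a continuous inverse link. We give a short, self-contained proof. It rests on one chain of inequalities: two scores in the wrong order cost at least as much as the best tie, and a tie costs strictly more than the optimum. The argument treats exact and approximate minimizers together. It uses no continuity, convexity, or compactness, and it never bounds the error of a probability estimate.
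\end{abstract}

\section{Introduction}

When mistakes are costly, a classifier should be able to pass a case to a person who is more likely to get it right. \textit{Learning to defer} (L2D) \citep{madras18} makes this choice part of the learning problem. The system's error rate is hard to optimize directly, so one trains with a surrogate loss \citep{mozannar20}. The surrogate should be \textit{calibrated}: coming close enough to its optimum should force a good decision.

\citet{verma22} introduced a one-vs-all (OvA) surrogate, whose calibration is their Theorem~4.1. Their argument builds the loss from an output code and then examines four sign patterns of the exact minimizer. The definition of calibration also covers approximate minimizers. The usual way to reach these is to show that nearly optimal scores give accurate probability estimates, and then that accurate estimates give good decisions.

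In this paper, we prove the theorem without estimating probabilities. A wrong decision means that two scores are in the wrong order, and we bound the cost of that misordering directly. Besides the definition of the link, we need only the fact that an expected loss is an affine function of the probability. Consistency (their Corollary~4.2) then follows from Markov's inequality.

\section{Background: One-vs-All Learning to Defer}\label{sec:bg}

\paragraph{Data} Let $x\in\mathcal{X}$ be the features, $y\in\mathcal{Y}=\{1,\dots,K\}$ the label, and $m$ the expert's prediction. Their joint distribution is arbitrary.

\paragraph{Models} The system has the actions $\Yb=\mathcal{Y}\cup\{\bot\}$, where $\bot$ means deferral. Each action $a$ has a measurable score $g_a:\mathcal{X}\to\mathcal{S}$, with $\mathcal{S}\subseteq\mathbb{R}$. The classifier is $h(x)=\argmax_{k\in\mathcal{Y}}g_k(x)$, with ties broken in any fixed order, and the rejector is $r(x)=\mathbb{I}[g_\bot(x)\ge\max_{k\in\mathcal{Y}}g_k(x)]$. The system defers if $r(x)=1$ and predicts $h(x)$ otherwise. It therefore always takes an action of largest score.

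\paragraph{Learning} The target is the $0$--$1$ L2D risk
\[
L_{0-1}(g)=\mathbb{E}\big[(1-r(x))\,\mathbb{I}[h(x)\ne y]+r(x)\,\mathbb{I}[m\ne y]\big].
\]
We write $L^*_{0-1}$ for its infimum over all classifiers and rejectors.

\paragraph{Binary Loss} For a Borel loss $\phi:\{\pm1\}\times\mathcal{S}\to[0,\infty)$ and $p\in[0,1]$, put
\[
C(p,u)=p\,\phi(1,u)+(1-p)\,\phi(-1,u),\qquad H(p)=\inf_{u\in\mathcal{S}}C(p,u).
\]
The loss is \textit{strictly proper composite} if there is a strictly increasing \textit{link} $\gamma:[0,1]\to\mathcal{S}$ such that $\gamma(p)$ is the unique minimizer of $C(p,\cdot)$. It has a \textit{well-defined inverse link} if $\gamma^{-1}$ is defined on $\mathcal{S}$, that is, if every score is a value of $\gamma$. We also allow $0$ and $1$ to be missing from the domain of $\gamma$. This admits the logistic loss on $\mathcal{S}=\mathbb{R}$, whose link is $\log\frac{p}{1-p}$.

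\paragraph{OvA Surrogate} The loss of \citet{verma22} is
\begin{equation}\label{eq:ova}
\begin{split}
\ova(g;x,y,m)={}&\phi(1,g_y(x))+\sum_{k\in\mathcal{Y},\,k\ne y}\phi(-1,g_k(x))+\phi(-1,g_\bot(x))\\
&+\mathbb{I}[m=y]\big(\phi(1,g_\bot(x))-\phi(-1,g_\bot(x))\big).
\end{split}
\end{equation}

\section{Problem with Exact Minimizers}\label{sec:problem}

We first recall what has to be proved, and explain why locating the minimizer of the surrogate does not prove it.

\paragraph{Calibration} The \textit{inner risk} of $g$ at $x$ is its expected loss given $x$. Let $\Delta_g(x)$ be the inner $\ova$-risk minus its infimum over all scores. Let $\Delta^{0-1}_g(x)$ be the inner $0$--$1$ risk minus its minimum over all actions. Following \citet{steinwart07} and \citet[Appendix~A]{verma22}, we call $\ova$ \textit{calibrated} if, for every $x$, every conditional law of $(y,m)$, and every $\epsilon>0$, there is a $\delta>0$ such that for all $g$,
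\begin{equation}\label{eq:cal}
\Delta_g(x)<\delta\ \Longrightarrow\ \Delta^{0-1}_g(x)<\epsilon .
\end{equation}
We call it \textit{consistent} if, for every distribution and every sequence $g^{(n)}$, the convergence $\mathbb{E}\,\ova(g^{(n)})\to\inf_g\mathbb{E}\,\ova(g)$ implies $L_{0-1}(g^{(n)})\to L^*_{0-1}$.

\paragraph{Role of the Inverse Link} Since $\gamma$ is increasing, exactly optimal scores are ordered like the probabilities that they encode. This is true whether or not every score is a value of $\gamma$. Calibration, however, can fail when some scores are not.

\begin{proposition}\label{prop:example}
There is a continuous, strictly proper composite loss on $\mathcal{S}=\mathbb{R}$, with link $\gamma(p)=2p-1$, for which $\ova$ is not calibrated.
\end{proposition}

To see this, let $\phi(z,u)=(1-zu)^2$ for $|u|\le1$ and $\phi(z,u)=1-2z/u+1/|u|$ for $|u|>1$. In the second range, $\phi(z,u)>\phi(z,1/u)$ for both $z$, so the minimizers are those of the squared loss. Take two equally likely classes and an expert who is always wrong. For $n\ge2$, the scores $(g_1,g_2,g_\bot)=(-n,-n,-1)$ have $\Delta_g=2/n$. Yet they defer, so $\Delta_g^{0-1}=1/2$. This example only explains the hypothesis and plays no part in the proofs.

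\section{Calibrated and Consistent L2D by Comparison with a Tie}\label{sec:main}

\subsection{One Binary Problem per Action}

Let $z_a=1$ if action $a$ yields the correct label, and $z_a=-1$ otherwise. Thus $z_k=1$ means $y=k$, and $z_\bot=1$ means $m=y$. Equation~\ref{eq:ova} now reads $\ova=\sum_{a\in\Yb}\phi(z_a,g_a(x))$, and the $0$--$1$ loss of action $a$ is $\mathbb{I}[z_a=-1]$. Write $p_a=\mathbb{P}(z_a=1\mid x)$, and let $b$ be the action that the system takes. The scores can be optimized one at a time, so
\begin{equation}\label{eq:excess}
\Delta_g(x)=\sum_{a\in\Yb}\big[C(p_a,g_a(x))-H(p_a)\big],
\qquad
\Delta_g^{0-1}(x)=\max_{a\in\Yb}p_a-p_b .
\end{equation}
Every term of the sum is nonnegative.

\subsection{Theoretical Analysis}

The idea is as follows. Suppose that two actions have probabilities $p>q$ but scores $u\le v$. Replacing both probabilities by their mean cannot increase the risk of these scores. Once the probabilities are equal, the best scores are tied. Tied scores have the same risk before and after the replacement, and they are strictly suboptimal for $p>q$. A misordering therefore has a positive minimum cost that does not depend on the scores.

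\begin{theorem}[{\citealp[Theorem~4.1]{verma22}}]\label{thm:main}
If $\phi$ is strictly proper composite and has a well-defined inverse link, then $\ova$ is calibrated for the $0$--$1$ L2D loss.
\end{theorem}

Appendix~\ref{app:main} gives the proof in full. The original statement also assumes that $\gamma^{-1}$ is continuous, which we do not use. To pass from inner risks to risks, call $\ova$ \textit{minimizable} if, for each $\alpha>0$, some measurable $g$ has $\Delta_g(x)<\alpha$ for all $x$.

\begin{corollary}[{\citealp[Corollary~4.2]{verma22}}]\label{cor:main}
For $\phi$ as in Theorem~\ref{thm:main}, $\ova$ is minimizable and consistent over the class of all measurable score functions.
\end{corollary}

We prove this directly in Appendix~\ref{app:cor}.

\section{Related Work}\label{sec:related}

The decomposition in Equation~\ref{eq:excess} is also the starting point of \citet{verma22}, whose analysis \citet{verma23} extend to several experts. \citet{cao23} place the OvA loss in the family of \citet{charusaie22} by means of an auxiliary multiclass loss, and formulate consistency through exact minimizers. \citet[Proposition~20]{montreuil26} prove an excess risk bound for the OvA loss in the logarithmic case.

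For ordinary multiclass classification, \citet{ramaswamy14} establish the consistency of OvA with strictly proper composite losses. The route through probability estimation is developed for general strictly proper losses by \citet{bao25}. They use the Savage representation and the modulus of convexity of $-H$ to bound the estimation error, and then bound the error of the plug-in decision. Our proof needs neither bound. It evaluates $H$ at two probabilities and their midpoint.

The closest earlier work is that of \citet{zhang04}, who controls OvA classification by the midpoint gap $2H(\frac{p+q}{2})-H(p)-H(q)$ for convex, differentiable margin losses. The same gap appears in our proof. Calibration functions for OvA are also computed by \citet{pires16} and, for smooth convex losses, by \citet[Proposition~5.3]{nowak19}. That the cheapest wrong decision is a tie is familiar from such convex analyses, including the binary one of \citet{bartlett06}. We obtain this comparison by averaging the two probabilities, in which the risk is always affine, so we need no convexity in the scores. The two properties of proper losses that we reprove along the way are classical: the slope of $C(\cdot,u)$ is monotone in $u$, and $H$ is strictly concave \citep{savage71,schervish89}. Our contribution is to combine them into a direct proof of the whole theorem.

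\section{Conclusions}

The OvA surrogate for L2D is calibrated because a misordered pair of scores is no better than a tie. This one comparison covers every loss allowed by \citet{verma22} and gives an explicit $\delta$ in the definition of calibration. Appendix~\ref{app:extra} records a few other consequences of it.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take probabilities $p>q$ and scores $u\le v$. With $\mu=(p+q)/2$ and $w=\gamma(\mu)$, we have
\begin{equation}\label{eq:chain}
\begin{split}
C(p,u)+C(q,v)\ &\overset{\text{(i)}}{\ge}\ C(\mu,u)+C(\mu,v)\\
&\ge\ 2H(\mu)\ =\ C(p,w)+C(q,w)\ \overset{\text{(ii)}}{>}\ H(p)+H(q).
\end{split}
\end{equation}
The unmarked steps hold because $w$ minimizes $C(\mu,\cdot)$ and $C(\cdot,w)$ is affine.

For (i), the affine function $f(t)=C(t,u)-C(t,v)$ is nondecreasing. Indeed, it vanishes if $u=v$, and otherwise it is negative at $\gamma^{-1}(u)$ and positive at the larger point $\gamma^{-1}(v)$. The left side of (i) minus the right side is $\frac12(f(p)-f(q))\ge0$.

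For (ii), it suffices that $w$ does not minimize $C(p,\cdot)$. If it did, then by averaging it would also minimize $C(t,\cdot)$ at $t=(\mu+p)/2\in(0,1)$, where the only minimizer is $\gamma(t)>w$.

Thus $J(p,q)=2H(\frac{p+q}{2})-H(p)-H(q)$ is positive for $p>q$, and so is the finite minimum
\[
\delta(x)=\min\{J(p_a,p_{a'}) : a,a'\in\Yb,\ p_a>p_{a'}\},\qquad \min\emptyset:=1 .
\]
If the chosen action $b$ is not optimal, then some action $a$ has $p_a>p_b$ and $g_a(x)\le g_b(x)$. Keeping only these two terms in Equation~\ref{eq:excess} and applying Equation~\ref{eq:chain} gives
\begin{equation}\label{eq:gap}
\Delta_g(x)\ \ge\ J(p_a,p_b)\ \ge\ \delta(x).
\end{equation}
Hence $\Delta_g(x)<\delta(x)$ implies $\Delta_g^{0-1}(x)=0$, which proves Equation~\ref{eq:cal} for every $\epsilon>0$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

The link is monotone and hence Borel. The function $H$ is an infimum of nonnegative affine functions, so it is bounded and upper semicontinuous. Therefore $\Delta_g$ and $\delta$ are measurable.

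\paragraph{Minimizability} If $\gamma$ is defined on $[0,1]$, take $g_a=\gamma(p_a)$. To allow for missing endpoints, let $p\in[0,1]$ and put $t_n=(1-\frac1n)p+\frac1{2n}\in(0,1)$. Since $\phi\ge0$, every score $u$ satisfies
\[
(1-\tfrac1n)\,C(p,\gamma(t_n))\ \le\ C(t_n,\gamma(t_n))\ \le\ C(t_n,u)\ \longrightarrow\ C(p,u).
\]
So $C(p,\gamma(t_n))\to H(p)$. With $p=p_a(x)$, set $g_a(x)=\gamma(t_n)$ for the first $n$ such that $C(p,\gamma(t_n))<H(p)+\alpha/(K+1)$. This $g$ is measurable and has $\Delta_g<\alpha$.

\paragraph{Consistency} By minimizability, the excess surrogate risk of any $g$ equals $\mathbb{E}\,\Delta_g(x)$. We have $\Delta_g^{0-1}\le1$, with $\Delta_g^{0-1}=0$ wherever $\Delta_g<\delta$. For every $\tau>0$, Markov's inequality then gives
\[
L_{0-1}(g)-L^*_{0-1}\ \le\ \mathbb{P}\big(\Delta_g(x)\ge\delta(x)\big)\ \le\ \mathbb{P}\big(\delta(x)\le\tau\big)+\frac{\mathbb{E}\,\Delta_g(x)}{\tau}.
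\]
Along a sequence whose excess surrogate risk tends to zero, the last term vanishes in the limit. The remaining term tends to zero as $\tau\downarrow0$, because $\delta(x)>0$. \qed

\section{Additional Results}\label{app:extra}

\paragraph{The Classifier on Deferred Inputs} Equation~\ref{eq:gap} holds for any misordered pair of actions. So if $\Delta_g(x)<\delta(x)$, then $p_a>p_{a'}$ implies $g_a(x)>g_{a'}(x)$. In particular, $h(x)$ is a most likely class even when the system defers.

\paragraph{Several Experts} Give expert $j$ its own action, with $z=1$ exactly when $m_j=y$. The proof is unchanged and yields Theorem~3.2 of \citet{verma23}.

\paragraph{Scores Outside the Range of the Link} We used the inverse link only to show that $f$ is nondecreasing, that is, that $\phi(1,u)-\phi(-1,u)$ is nonincreasing in $u$. Both results therefore hold for every strictly proper composite loss with this property. Examples are the squared and squared hinge losses on all of $\mathbb{R}$, with link $2p-1$ on $(0,1)$.

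\paragraph{A Rate for the Logistic Loss} Here $H$ is the binary entropy, and $H''\le-4$. Thus $H(t)+2t^2$ is concave on $[0,1]$, which gives $J(p,q)\ge(p-q)^2$. Taking $a$ optimal in Equation~\ref{eq:gap} shows that $\Delta_g\ge(\Delta_g^{0-1})^2$. By Jensen's inequality,
\[
L_{0-1}(g)-L^*_{0-1}\ \le\ \Big(\mathbb{E}\,\ova(g)-\inf_{g'}\mathbb{E}\,\ova(g')\Big)^{1/2}.
\]
\citet[Proposition~20]{montreuil26} state a bound of this form with the constant $\sqrt2$.

\end{document}
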